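# Compatibility of random POVMs under arbitrary couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinosaari, Jivulescu and Nechita gave conditions under which two Haar-random POVMs are compatible whatever their joint distribution. We determine how far such conditions can be improved when the number of outcomes $k$ is fixed and the system and ancilla dimensions grow with $d/n\to c$. For $k=2$ their bound is optimal. For large $k$ it reads $c<3-2\sqrt2+o(1)$, and we show that the optimal constant is $1$, the value corresponding to the Lebesgue measure. If $c<1$ and $k$ is large enough, all POVMs outside a set of exponentially small probability are pairwise compatible. If $c\ge1$, every pairwise compatible family has vanishing probability. For any fixed number of Haar-random POVMs with sufficiently many outcomes, we find, up to its boundary, the region of parameters in which every coupling is compatible.

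## 1. Introduction

Random matrix models make it possible to ask how much noise a typical quantum measurement needs before it can be performed together with another one. The standard model for positive operator valued measures (POVMs) is due to Heinosaari, Jivulescu and Nechita [HJN20].

**Definition 1.1.** Let $V:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^n$ be a Haar-distributed isometry. The effects $A_i=V^*(|i\rangle\langle i|\otimes I_n)V$ form a *Haar-random POVM* of parameters $(d,k;n)$. A *coupling* of several random POVMs is any joint distribution with the prescribed marginals. A *clique* is a measurable set of POVMs, any two of which are compatible.

Throughout, numbers of outcomes are fixed while $d,n\to\infty$, and we write $c=\lim d/n>0$ and $s=c/k$. By [HJN20, Corollary 7.8], two Haar-random POVMs with the same parameters are asymptotically compatible if
$$s<\frac{(3-2\sqrt2)k+2(\sqrt2-1)}{k^2+4k-4}.\tag{1}$$
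Those authors point out that their compatibility theorems hold for every coupling [HJN20, Remarks 7.2 and 7.7]. Thus one POVM may be rotated against the other by an adversary who knows both. In this paper we find the limit of results of this kind. An event has *overwhelming probability* if, for some $\gamma>0$, its probability is at least $1-e^{-\gamma d}$ for all large $d$.

**Theorem 1.2.** *Consider Haar-random POVMs of parameters $(d,k;n)$, with $k\ge2$ fixed and $d/(kn)\to s\in(0,1]$.*

1. *For every $\varepsilon>0$ there is $k_0$ such that, if $k\ge k_0$ and $s\le(1-\varepsilon)/k$, there is a clique of overwhelming probability. It can be chosen so that any three of its elements are compatible.*
2. *If $s>(k-1)/(k^2+k-1)$, some coupling makes two such POVMs incompatible with probability tending to one. Moreover, the largest probability of a clique tends to zero.*
3. *If $k=2$, such a coupling exists as soon as $s$ exceeds the right-hand side of (1).*

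For large $k$, the bound (1) can therefore be improved by the factor $3+2\sqrt2\approx5.83$, and by no more. The transition takes place at $n\approx d$, where the model is the Lebesgue measure on POVMs.

For unequal parameters, or more measurements, a second condition appears. Let $\mu_c$ be the Marchenko–Pastur law of mean $1$ and variance $c$. For a law $\mu$ on $[0,\infty)$ put
$$F(\mu)=\Big(\int\sqrt\lambda\,d\mu(\lambda)\Big)^2 .$$

**Theorem 1.3.** *Fix $g\ge2$ and $c_1,\dots,c_g>0$. There is $k_0$ such that the following holds for Haar-random POVMs $A^x$ of parameters $(d,k_x;n_x)$, with fixed $k_x\ge k_0$ and $d/n_x\to c_x$.*

1. *Suppose that $c_x\ge1$ for at most one $x$, and that $\sum_x(1-F(\mu_{c_x}))<1$. Then there are sets $\mathcal G_x$, containing $A^x$ with overwhelming probability, such that every tuple in $\mathcal G_1\times\dots\times\mathcal G_g$ is compatible. In particular, every coupling is compatible with overwhelming probability.*
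2. *Suppose that $c_x\ge1$ for at least two $x$, or that $\sum_x(1-F(\mu_{c_x}))>1$. Then some coupling is incompatible with probability tending to one.*

The hard direction is compatibility. Strong asymptotic freeness is unavailable for dependent POVMs, and a subspace of bounded dimension can be enough to make them incompatible. What survives an arbitrary coupling is a law of large numbers in the normalized trace norm. Our main tool, Theorem 3.1, is a deterministic criterion which converts an approximate joint measurement in that weak norm into an exact one.

The closest later work is that of Bluhm, Lancien and Nechita [BLN25, Section 6]. They give an incompatibility witness for *independent* Haar-random POVMs, compare it with (1), and leave the intermediate range open. We know of no published improvement of (1). Incompatibility inside subspaces is studied in [LN21, UKD+21], and our obstruction is a quantitative version of an example of Reeb, Reitzner and Wolf [RRW13]. Part (i) of Lemma 3.3 follows the Uhlmann and minimax approach to information–disturbance bounds [KSW08]; see [HW12] for channels that forget small subspaces. The two free product computations of Section 4.2 adapt the classical analysis of sums of free variables [AO76, Haa97, Leh01].

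Sections 2 and 3 are deterministic and contain the criteria for incompatibility and compatibility. Section 4 collects the tools from random matrix theory and free probability. Section 5 proves uniform estimates for a single Haar-random POVM. The main theorems are proved in Section 6, which ends with a comparison with the earlier criteria.

We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}=d^{-1}\operatorname{Tr}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are the unnormalized Schatten norms. A contraction is a matrix of norm at most one, and $|T|=(T^*T)^{1/2}$.

## 2. Incompatibility of POVMs

This section fixes a normalization and shows how small eigenvalues allow one POVM to be rotated against another.

### 2.1. Definitions and basic properties

Let $A^1,\dots,A^g$ be POVMs on $\mathbb C^d$ with $k_1,\dots,k_g$ outcomes. We work with matrix-valued functions of the *labels* $(i_1,\dots,i_g)\in[k_1]\times\dots\times[k_g]$. Relations between such functions are meant for all values of the labels. We write $\mathsf E$ for the uniform average over all labels, and $\mathsf E_x$ for the average over all labels except $i_x$. The symbols $\mathbb P,\mathbb E$ are reserved for the randomness of the POVMs.

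We identify $A^x$ with its *density* $a_x=k_xA^x_{i_x}$, so that $a_x\ge0$ and $\mathsf Ea_x=I$. The POVMs are *compatible* if there is a function $X\ge0$ with $\mathsf E_xX=a_x$ for all $x$. Compatible tuples form a closed set. Compatibility is preserved by a common unitary conjugation, by compression to a subspace, and by replacing any one POVM with a noisy version
$$\mathcal N_\theta[A]_i=\theta A_i+(1-\theta)I/k,\qquad 0\le\theta\le1.$$

### 2.2. A spectral criterion for incompatibility

Eigenvalues are counted with multiplicity.

**Proposition 2.1.** *Let $A,B^1,\dots,B^m$ be POVMs, each $B^y$ having $l\ge2$ outcomes. Suppose that $A_1$ has at least $m$ eigenvalues $\ge\alpha_+$ and at least $ml$ eigenvalues $\le\alpha_-$. Suppose that every effect $B^y_j$ has at least $ml$ eigenvalues $\le\beta$. If*
$$\sqrt{\alpha_+}>(l-1)\sqrt{\alpha_-}+l\sqrt\beta,\tag{2}$$
*then there is a unitary $U$ such that $UAU^*$ is incompatible with each $B^y$.*

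*Proof.* By counting dimensions, choose one after another $ml$ orthonormal vectors $e^y_j$ with $\langle e^y_j,B^y_je^y_j\rangle\le\beta$. Put $v^y=l^{-1/2}\sum_je^y_j$, and let $L^y$ be the orthogonal complement of $v^y$ in $\operatorname{span}_j e^y_j$. Rotate $A$ so that, for every $y$, we have $\langle v^y,A_1v^y\rangle\ge\alpha_+$ and $A_1\le\alpha_-$ on $L^y$.

Fix $y$ and drop it from the notation. We have $v=\sqrt l\,e_j-\sqrt{l-1}\,f_j$ for unit vectors $f_j\in L$. A joint POVM would give matrices $0\le G_j\le B_j$ with $\sum_jG_j=A_1$. If $P_L$ is the projection onto $L$, then
$$\sum_j\langle f_j,G_jf_j\rangle\le\operatorname{Tr}(P_LA_1)\le(l-1)\alpha_-,\qquad\sum_j\langle e_j,G_je_j\rangle\le l\beta.$$
Minkowski's inequality now gives
$$\sqrt{\alpha_+}\le\Big(\sum_j\|G_j^{1/2}v\|^2\Big)^{1/2}\le l\sqrt\beta+(l-1)\sqrt{\alpha_-},$$
contradicting (2). ∎

**Lemma 2.2.** *Let $A^1,\dots,A^m$ be independent random POVMs with unitarily invariant laws. Suppose that, with probability $p$, there are unitaries $U_y$ making the $U_yA^yU_y^*$ pairwise incompatible. Then some coupling is pairwise incompatible with probability at least $p$.*

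*Proof.* Incompatibility is an open condition. We can therefore choose $(U_y)$ measurably, as the first suitable tuple in a fixed dense sequence, with $U_y=I$ if none exists. Let $V$ be an independent Haar unitary. Conditionally on the POVMs, each $VU_y$ is Haar distributed. Hence $VU_yA^yU_y^*V^*$ has the law of $A^y$, and these POVMs form the required coupling. ∎

## 3. A trace-norm criterion for compatibility

The obstruction above lives in a subspace of bounded dimension, which the normalized trace norm does not see. We now give conditions under which that norm is nevertheless sufficient.

### 3.1. Statement of the criterion

**Theorem 3.1.** *For all $g\ge2$, $M\ge1$ and $\eta\in(0,1)$ there is $\delta>0$ with the following property. Let $a_1,\dots,a_g$ be densities of POVMs on $\mathbb C^d$, with $d\ge1/\delta$ and arbitrary numbers of outcomes. Assume:*

- **(H0)** *$a_x\le MI$ for all $x$, and $a_x\ge I/M$ for $x\ge2$.*
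- **(H1)** *For all $x$ and all orthogonal projections $P$,*
$$\mathsf E\|P(a_x-I)P\|_2^2\le(M\operatorname{tr}P+\delta)\operatorname{Tr}P.$$
- **(H2)** *For some $v\in[0,M]$ and all Hermitian contractions $H$,*
$$\operatorname{tr}\big|\mathsf E[(a_1-I)H(a_1-I)]-v\operatorname{tr}(H)I\big|\le\delta.$$
- **(H3)** *There is a function $0\le Y\le MI$ of the labels with*
$$\operatorname{tr}|\mathsf E_1Y-I|\le\delta,\qquad\operatorname{tr}\big|\mathsf E_x[a_1^{1/2}Ya_1^{1/2}]-a_x\big|\le\delta\quad(x\ge2).$$

*Then $a_1,\ (1-\eta)a_2+\eta I,\ \dots,\ (1-\eta)a_g+\eta I$ are compatible.*

Condition (H1) says that each POVM reveals little about any small subspace, and (H3) provides an approximate joint measurement. The effects of the first POVM may be singular, and that POVM is reproduced without noise.

In the rest of this section we assume (H0)–(H3). Constants $C$ and $O(1)$ depend only on $g,M$. A quantity is $o(1)$ if it is bounded by a function of $g,M,\delta$ which tends to zero with $\delta$. Such bounds are uniform in the dimension, the labels, and all auxiliary choices.

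We use the minimax theorem for continuous convex–concave functions on compact convex sets. We also use the Powers–Størmer inequality [PS70]: $\|S-T\|_2^2\le\|S^2-T^2\|_1$ for $S,T\ge0$.

### 3.2. POVMs on small subspaces

Here $a$ is any of the $a_x$, and $\mathring a=a-I$.

**Lemma 3.2.** *If the matrices $S,T$ have rank at most $\tau d$, then*
$$\mathsf E\|S^*\mathring aT\|_1\le\sqrt{4M\tau+2\delta}\,\big(\|S\|_2^2+\|T\|_2^2\big).$$

*Proof.* Put $\sigma=SS^*+TT^*$. Both $S$ and $T$ equal $\sigma^{1/2}$ times a contraction, so it suffices to bound $\mathsf E\|\sigma^{1/2}\mathring a\sigma^{1/2}\|_1$. Work in an eigenbasis of $\sigma$, with eigenvalues $\lambda_p$. For any unitary $V$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}V\sigma^{1/2}\mathring a\sigma^{1/2}|^2\le\sum_{p,q}\min(\lambda_p,\lambda_q)|\mathring a_{pq}|^2\ \sum_{p,q}(\lambda_p+\lambda_q)|V_{qp}|^2 .$$
The second sum is $2\operatorname{Tr}\sigma$. The first is $\int_0^\infty\|P_t\mathring aP_t\|_2^2\,dt$, where $P_t=\mathbf 1_{(t,\infty)}(\sigma)$ has rank at most $2\tau d$. By (H1), its average is at most $(2M\tau+\delta)\operatorname{Tr}\sigma$. Maximize over $V$ for each label, then average and apply Jensen's inequality. ∎

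The next lemma moves a matrix of small Hilbert–Schmidt norm into the ranges of the effects. The mean square error is small in *operator* norm.

**Lemma 3.3.** *Let $D$ be a contraction with $\operatorname{tr}DD^*\le\tau^2$, where $0<\tau\le1$. There are contraction-valued functions $V,Z$ of the label of $a$ such that each of*
$$\text{(i)}\quad E=a^{1/2}VD-D,\qquad\qquad\text{(ii)}\quad E=aDZ-D$$
*satisfies $\|\mathsf E\,EE^*\|\le C\sqrt{\tau+\delta}$.*

*Proof.* The quantity $\mathsf E\operatorname{Tr}\sigma EE^*$ is convex in $V$ or $Z$ and linear in the state $\sigma$. By the minimax theorem, we may fix $\sigma$ and let $V,Z$ depend on it.

Write $\sigma=B^2+\sigma'$, where $B\ge0$ and $B^2$ is the spectral part of $\sigma$ above $1/(\tau d)$. Then $B$ has rank at most $\tau d$, and $\|B\|_2\le1$. For any choice of contractions, $\|E\|_2\le(M+1)\|D\|_2$, and so
$$\operatorname{Tr}\sigma'EE^*\le(M+1)^2\tau.$$
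It remains to make $\mathsf E\|BE\|_2^2$ small.

(i) By polar decomposition, choose a unitary $V$ with $Ba^{1/2}V=(BaB)^{1/2}$. The Powers–Størmer inequality gives
$$\|BE\|_2^2\le\|(BaB)^{1/2}-B\|_2^2\le\|B\mathring aB\|_1,$$
and Lemma 3.2 applies.

(ii) Put $S=B\mathring aD$ and $T=BD$, so that $BE=SZ-T(I-Z)$. Let $Z$ project onto the positive spectral subspace of $|T|^2-|S|^2$. The two terms of $BE$ are then orthogonal in the Hilbert–Schmidt inner product. Using Powers–Størmer again,
$$\|BE\|_2^2=\tfrac12\Big(\operatorname{Tr}|S|^2+\operatorname{Tr}|T|^2-\big\||T|^2-|S|^2\big\|_1\Big)\le\operatorname{Tr}|S||T|\le\|ST^*\|_1.$$
Since $ST^*=B\mathring a(DD^*B)$, Lemma 3.2 applies here too. ∎

**Corollary 3.4.**

1. *If $R\ge0$ is a matrix with $\|R\|=O(1)$ and $\operatorname{tr}R=o(1)$, there is a function $G(R)$ of $i_1$ with $0\le G(R)\le a_1Ra_1$ and $\|\mathsf EG(R)-R\|=o(1)$.*
2. *For $\delta$ small enough and every Hermitian matrix $H$, there is a Hermitian function $\Gamma(H)$ of $i_1$ with $\pm\Gamma(H)\le C\|H\|a_1$ and $\mathsf E\Gamma(H)=H$.*

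*Proof.* For the first claim, apply Lemma 3.3(ii), after rescaling, to $D=R^{1/2}$. Put $G(R)=(D+E)(D+E)^*=a_1DZZ^*Da_1$. The cross terms in its average are $o(1)$, because $(\mathsf EE)(\mathsf EE)^*\le\mathsf E\,EE^*$.

For the second, let $\|H\|=1$. By (H2),
$$\mathsf E[a_1Ha_1]=H+v\operatorname{tr}(H)I+R_+-R_-,$$
where $R_\pm\ge0$, $\|R_\pm\|=O(1)$ and $\operatorname{tr}R_\pm\le\delta$. The function
$$a_1Ha_1-v\operatorname{tr}(H)a_1-G(R_+)+G(R_-)$$
lies between $-Ca_1$ and $Ca_1$. For small $\delta$, its average is within $1/2$ of $H$. Repeat the construction on the error and sum the resulting geometric series. ∎

### 3.3. Removing a few directions

If marginals exceed their targets in only a few directions, a correction of low rank removes the excess completely.

**Lemma 3.5.** *Let $X\ge0$ be a function of the labels, and let $b_x\ge0$ be functions of $i_x$. Suppose that $\mathsf E_xX-b_x$ always has at most $r$ positive eigenvalues. Then there is $0\le X'\le X$ with $\operatorname{rank}(X-X')\le gr$ and $\mathsf E_xX'\le b_x$ for all $x$.*

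*Proof.* For each $x$ and $i_x$, choose a basis, not necessarily orthogonal, in which the positive semidefinite forms $\mathsf E_xX$ and $b_x$ are both diagonal. Let $L_x$ be spanned by the basis vectors on which the first form exceeds the second, and $L_x'$ by the others. Sylvester's law of inertia gives $\dim L_x\le r$.

Let $\Pi$ project onto the orthogonal complement of $X^{1/2}(L_1+\dots+L_g)$, and set $X'=X^{1/2}\Pi X^{1/2}$. The rank bound follows. Since $L_x$ depends only on $i_x$, the matrix $\mathsf E_xX'$ annihilates $L_x$. For $z=u+u'$ with $u\in L_x$ and $u'\in L'_x$,
$$\langle z,\mathsf E_xX'z\rangle=\langle u',\mathsf E_xX'u'\rangle\le\langle u',\mathsf E_xXu'\rangle\le\langle u',b_xu'\rangle\le\langle z,b_xz\rangle.\qquad∎$$

### 3.4. Proof of Theorem 3.1

*Step 1: a joint measurement which rarely fails.* We construct $X\ge0$ such that
$$\mathsf E_xX\le a_x\quad(x\ge1),\qquad\operatorname{tr}(a_x-\mathsf E_xX)=o(1)\quad(x\ge2),\tag{3}$$
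and $\|I-\mathsf EX\|=o(1)$. Once the $o(1)$ bound is fixed, (3) defines a compact convex set on which $\mathsf EX\le I$. By the minimax theorem, it suffices to find, for each state $\rho$, a function $X\ge0$ satisfying (3) and $\operatorname{Tr}\rho\,\mathsf EX\ge1-o(1)$.

Choose an integer $N=N(\delta)\to\infty$ so slowly that $N^N\sqrt\delta\to0$. Put $r_p=N^p\lceil\sqrt\delta\,d\rceil$ for $0\le p\le N$, so that $r_N/d=o(1)$. List the eigenvalues of $\rho$ in decreasing order. For some $p<N$, those with index in $(r_p,r_{p+1}]$ sum to at most $1/N$. Put $r=r_p$. Let $Q$ project onto the first $r$ eigenvectors, and let $\rho'$ be the part of $\rho$ with indices above $Nr$. Then
$$\operatorname{Tr}\rho Q+\operatorname{Tr}\rho'\ge1-\frac1N,\qquad\|\rho'\|\le\frac1{Nr}.\tag{4}$$
We treat $Q$ and $\rho'$ by different constructions.

For $Q$, Lemma 3.3(i) gives functions $W_x=a_x^{1/2}V_xQ$ of $i_x$ with
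$$W_xW_x^*\le a_x,\qquad\|\mathsf E(W_x-Q)(W_x-Q)^*\|=o(1).$$
Put $D=\sum_{x\ge2}(W_x-Q)$. It has norm $O(1)$ and rank at most $r$. It also satisfies $\|\mathsf EDD^*\|=o(1)$, by the inequality $(\sum_{j\le m}T_j)(\sum_{j\le m}T_j)^*\le m\sum_jT_jT_j^*$.

For each value of $(i_2,\dots,i_g)$, apply Lemma 3.3(ii), after rescaling, to $a_1$ and $D$. With the resulting $Z$, set
$$W=W_1+a_1DZ.$$
For the first label we obtain
$$\mathsf E_1(W-W_1)(W-W_1)^*\le a_1(\mathsf EDD^*)a_1\le o(1)\,a_1.$$
For $x\ge2$ we have
$$W-W_x=(a_1DZ-D)+\sum_{y\ne x}(W_y-Q),$$
and each summand $T$ on the right satisfies $\|\mathsf E_xTT^*\|=o(1)$. As $a_x\ge I/M$ for these $x$, there is $\varepsilon=o(1)$, with $M\sqrt\delta\le\varepsilon\le1$, such that
$$\mathsf E_x(W-W_x)(W-W_x)^*\le\varepsilon^2a_x\qquad\text{for every }x.$$
Consequently
$$\mathsf E_xWW^*\le(1+\varepsilon)W_xW_x^*+(1+\varepsilon^{-1})\varepsilon^2a_x\le W_xW_x^*+3\varepsilon a_x.\tag{5}$$
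The same estimates give $\|\mathsf E(W-Q)(W-Q)^*\|=o(1)$, whence
$$\operatorname{Tr}\rho\,\mathsf EWW^*\ge\operatorname{Tr}\rho Q-o(1).\tag{6}$$

For $\rho'$, start from $X_0=a_1^{1/2}Ya_1^{1/2}\le M^2I$. The matrix $\mathsf E_xX_0-(1+\varepsilon)a_x$ has at most $M\delta d/\varepsilon\le r$ positive eigenvalues. For $x\ge2$ this follows from (H3) and $a_x\ge I/M$. For $x=1$ it follows from (H3) on writing the matrix as $a_1^{1/2}(\mathsf E_1Y-(1+\varepsilon)I)a_1^{1/2}$.

Adding $W_xW_x^*$ creates at most $r$ further positive eigenvalues. Lemma 3.5 therefore gives $0\le X_1\le X_0$ with
$$\operatorname{rank}(X_0-X_1)\le2gr,\qquad\mathsf E_xX_1\le(1+\varepsilon)a_x-W_xW_x^*.\tag{7}$$
For $x\ge2$ we have $\|\mathsf E_xX_1-a_x\|_1\le\delta d+2gM^2r=O(r)$. Averaging gives $\|\mathsf EX_1-I\|_1=O(r)$, and so, by (4),
$$\operatorname{Tr}\rho\,\mathsf EX_1\ge\operatorname{Tr}\rho'\,\mathsf EX_1\ge\operatorname{Tr}\rho'-O(1/N).\tag{8}$$

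Now take $X=(X_1+WW^*)/(1+4\varepsilon)$. The first part of (3) follows from (5) and (7). The second follows from the trace-norm bound on $\mathsf E_xX_1-a_x$ and $r/d=o(1)$. Finally, (4), (6) and (8) give $\operatorname{Tr}\rho\,\mathsf EX\ge1-o(1)$.

*Step 2: approximation in operator norm.* Let $X$ be the state-independent function obtained in Step 1. For $x\ge2$ put $R_x=a_x-\mathsf E_xX$. By (3), Corollary 3.4(1) applies for each value of $i_x$. The function $G_x=G(R_x)$ of $(i_1,i_x)$ satisfies
$$\|\mathsf E_xG_x-R_x\|=o(1),\qquad\mathsf E_1G_x\le a_1(I-\mathsf EX)a_1\le o(1)\,a_1.$$
In particular $\|\mathsf E_yG_x\|=\|\mathsf EG_x\|=o(1)$ for $y\notin\{1,x\}$.

Divide $X+\sum_{x\ge2}G_x$ by a suitable scalar $1+o(1)$. We get $X'\ge0$ with $\mathsf E_1X'\le a_1$ and $\|\mathsf E_xX'-a_x\|=o(1)$ for $x\ge2$. The positive function $a_1-\mathsf E_1X'$ has average $I-\mathsf EX'$, of norm $o(1)$. Adding it to $X'$ gives $X''\ge0$ with
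$$\mathsf E_1X''=a_1,\qquad\|\mathsf E_xX''-a_x\|=o(1)\quad(x\ge2).$$

*Step 3: exact marginals.* For $x\ge2$ put $H_x=a_x-\mathsf E_xX''$, and note that $\mathsf EH_x=0$. Using Corollary 3.4(2) for each $i_x$, define $\Gamma_x=\Gamma(H_x)-\mathsf E_1\Gamma(H_x)$. Then
$$\pm\Gamma_x\le o(1)\,a_1,\qquad\mathsf E_x\Gamma_x=H_x,\qquad\mathsf E_y\Gamma_x=0\quad(y\ne x).$$
For $\delta$ small enough, the function
$$J=(1-\eta)\Big(X''+\sum_{x\ge2}\Gamma_x\Big)+\eta a_1$$
is positive. It satisfies $\mathsf E_1J=a_1$ and $\mathsf E_xJ=(1-\eta)a_x+\eta I$ for $x\ge2$. ∎

## 4. Interlude: random unitaries and free products

We first state the standard results that we need. We then carry out two computations with free variables, which explain the role of $F$.

### 4.1. Tools from random matrix theory

*Concentration* [MM13, Corollary 17]. Let $f$ be a real function of $k$ independent Haar unitaries of size $d$. If $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then
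$$\mathbb P(f\ge\mathbb Ef+t)\le e^{-dt^2/(12L^2)}.\tag{9}$$

*Second moments.* For $H$ Hermitian and traceless, the Weingarten formula gives
$$\int UHU^*\,T\,UHU^*\,dU=\frac{\operatorname{Tr}H^2}{d^2-1}\Big(\operatorname{Tr}(T)I-\frac Td\Big).\tag{10}$$

*Asymptotic freeness* [Voi91], [NS06, Lecture 23]. Take finitely many finite families of uniformly bounded deterministic matrices, each converging in $*$-moments. Conjugate all the families except one by independent Haar unitaries. Then the expected joint $*$-moments converge to those of free families.

*Strong asymptotic freeness* [CM14]. Take independent, unitarily invariant Hermitian matrices, each converging strongly almost surely. Then, almost surely, the normalized trace and the norm of every polynomial in them converge to those of the same polynomial in free variables with the limiting laws.

### 4.2. Tools from free probability

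Let $\mathcal A_1,\dots,\mathcal A_g$ be free unital $C^*$-subalgebras of a $C^*$-probability space with faithful trace $\varphi$.

**Proposition 4.1.** *Let $b_x\in\mathcal A_x$ be positive, with $\varphi(b_x)=1$. Put $F_x=\varphi(b_x^{1/2})^2$ and suppose $\sum_x(1-F_x)<1$. For every $\beta>0$ there are a non-commutative polynomial $\zeta$ in the $b_x^{1/2}$ and numbers $\beta_2,\dots,\beta_g\in[0,\beta]$, depending only on $\beta$ and the $F_x$, such that*
$$\varphi(T\zeta\zeta^*)=\varphi(T)\qquad(T\in\mathcal A_1),$$
$$\varphi\big(Tb_1^{1/2}\zeta\zeta^*b_1^{1/2}\big)=(1-\beta_x)\varphi(Tb_x)+\beta_x\varphi(T)\qquad(T\in\mathcal A_x,\ x\ge2).$$

*Proof.* Put $u_x=(b_x/F_x)^{1/2}-1$. It is centred, with variance $w_x=1/F_x-1$. By a *word* we mean a sequence $\mathbf y=y_1\cdots y_p$ in $[g]$, possibly empty, whose adjacent letters differ. Set $u_{\mathbf y}=u_{y_1}\cdots u_{y_p}$ and $w_{\mathbf y}=w_{y_1}\cdots w_{y_p}$. For a set $\mathcal W$ of words, let $u(\mathcal W)$ and $w(\mathcal W)$ be the corresponding sums.

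If neither $\mathbf y$ nor $\mathbf z$ begins with $x$, then freeness and induction on the length give
$$\varphi(u_{\mathbf z}^*Tu_{\mathbf y})=\delta_{\mathbf{yz}}\,w_{\mathbf y}\,\varphi(T)\qquad(T\in\mathcal A_x).\tag{11}$$

The total weight of all words is finite. To see this, let $S$ be the weight of the words of length at most $m$, and $S_x$ the weight of those among them which begin with $x$. Then $S_x\le w_x(S-S_x)$, that is, $S_x\le(1-F_x)S$. Since $S=1+\sum_xS_x$, we get $S\le(1-\sum_x(1-F_x))^{-1}$ for every $m$.

Let $\mathcal W_1$ consist of the words of length at most $m$ which do not begin with $1$. Set $\zeta=u(\mathcal W_1)/\sqrt{w(\mathcal W_1)}$. The first identity follows from (11).

For the second, write $b_1^{1/2}\zeta=\sqrt{F_1/w(\mathcal W_1)}\,\xi$, where $\xi=(1+u_1)u(\mathcal W_1)$. Thus $\xi$ is the sum over all words of length at most $m$ and the words of length $m+1$ beginning with $1$. For $x\ge2$, regroup it as
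$$\xi=(1+u_x)u(\mathcal W_x)+u(\mathcal W_x').$$
Here $\mathcal W_x$ consists of the words of length less than $m$ which do not begin with $x$. The words in $\mathcal W_x'$ have length $m$ or $m+1$ and do not begin with $x$ either. By (11),
$$\varphi(\xi^*T\xi)=F_x^{-1}w(\mathcal W_x)\varphi(Tb_x)+w(\mathcal W'_x)\varphi(T).$$
Put $\beta_x=F_1w(\mathcal W'_x)/w(\mathcal W_1)$, which tends to zero as $m\to\infty$. Taking $T=1$ and using $\varphi(b_1\zeta\zeta^*)=1$ shows that the other coefficient is $1-\beta_x$. ∎

**Lemma 4.2.** *If $h_x\in\mathcal A_x$ are positive and invertible with $\varphi(h_x)=1$, then $\sum_xh_x^{-1}\ge g-1$.*

*Proof.* On the free product Hilbert space, let $\Pi_x$ project onto the vacuum and the tensors whose first letter is not $x$. Then $\Pi_xh_x\Pi_x=\Pi_x$. Thus $h_x^{1/2}\Pi_x$ is a contraction, and $\Pi_x\le h_x^{-1}$. The projections $1-\Pi_x$ are mutually orthogonal, so $\sum_x\Pi_x\ge g-1$. ∎

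## 5. Uniform estimates for random POVMs

To handle all couplings at once, we isolate properties of a single POVM which hold against every choice of the other matrices.

### 5.1. The Wishart description and the limiting spectrum

Let $G_1,\dots,G_k$ be independent $n\times d$ standard complex Gaussian matrices, and put $\Sigma_i=G_i^*G_i/n$ and $\Sigma=k^{-1}\sum_i\Sigma_i$. By [HJN20, Theorem 5.9], a Haar-random POVM can be realized as
$$kA_i=\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}.\tag{12}$$
Each $A_i$ converges strongly [HJN20, Proposition 6.2]. If $s\ge1/k$, the support of the limiting law contains $0$. If $s<1/k$, the support is $[\varphi_-,\varphi_+]$, where
$$\sqrt{\varphi_\pm}=\sqrt{(1-s)/k}\pm\sqrt{s(k-1)/k}.\tag{13}$$

Let $\Lambda_i$ be the diagonal matrix of ordered eigenvalues of $\Sigma_i$, and put $\Lambda=\mathbb E\Lambda_i$. This matrix depends only on $(d,n)$, and $\operatorname{tr}\Lambda=1$. Each singular value of $G_i/\sqrt n$ is an $n^{-1/2}$-Lipschitz function of $G_i$, with bounded mean. Gaussian concentration therefore gives $\|\Lambda_i-\Lambda\|\le\varepsilon$ with overwhelming probability, for every fixed $\varepsilon>0$.

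By the Marchenko–Pastur and Bai–Yin theorems [BS10], the spectral distribution of $\Lambda$ tends to $\mu_c$. Its extreme eigenvalues tend to $\max(0,1-\sqrt c)^2$ and $(1+\sqrt c)^2$.

### 5.2. Typical POVMs

**Definition 5.1.** A POVM $A$ is *$(K,\varepsilon)$-typical* for the parameters $(d,k;n)$ if there are unitaries $U_1,\dots,U_k$ with the following properties.

- **(T1)** $\|kA_i-U_i\Lambda U_i^*\|\le\varepsilon$ for all $i$.
- **(T2)** For all contractions $T_1,\dots,T_{2K}$, the function $f(U)=\operatorname{tr}(T_1UT_2U^*\cdots T_{2K-1}UT_{2K}U^*)$ satisfies
$$\Big|\frac1k\sum_if(U_i)-\int f(U)\,dU\Big|\le\varepsilon.$$
- **(T3)** For all orthogonal projections $P$,
$$\frac1k\sum_i\|PU_i(\Lambda-I)U_i^*P\|_2^2\le\|\Lambda-I\|^2(2\operatorname{tr}P+\varepsilon)\operatorname{Tr}P.$$

Typical POVMs form a compact set which is invariant under unitary conjugation. Shorter products are included in (T2) by taking some $T_j=I$.

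**Proposition 5.2.** *For all $c,K,\varepsilon$ there is $k_0$ such that, for fixed $k\ge k_0$ and $d/n\to c$, a Haar-random POVM is $(K,\varepsilon)$-typical with overwhelming probability.*

*Proof.* We may assume $\varepsilon\le1$. By unitary invariance, realize $\Sigma_i$ as $U_i\Lambda_iU_i^*$ with independent Haar unitaries $U_i$. The matrix $\Sigma$ is itself a normalized Wishart matrix, of ratio $c/k$. For $k>c$ we thus have $\|\Sigma-I\|\le3\sqrt{c/k}$ with overwhelming probability. Together with (12), this proves (T1) for large $k$.

The difference in (T2) is multilinear in the $T_j$. Its supremum is therefore at most twice its maximum over a $1/(4K)$-net of the contractions. This leaves at most $(12K)^{4Kd^2}$ tuples. For each tuple, the difference is a centred, $2K/\sqrt{kd}$-Lipschitz function of $(U_i)$. Applying (9) to its real and imaginary parts, we find that (T2) fails with probability at most
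$$4(12K)^{4Kd^2}\exp\Big(-\frac{kd^2\varepsilon^2}{384K^2}\Big).$$
For large $k$ this is at most $e^{-d^2}$.

For (T3), put $H=(\Lambda-I)/\|\Lambda-I\|$. For an isometry $V:\mathbb C^r\to\mathbb C^d$ let
$$f_V=\Big(\frac1k\sum_i\|V^*U_iHU_i^*V\|_2^2\Big)^{1/2}.$$
This function of $(U_i)$ is $2/\sqrt k$-Lipschitz. By (10), $\mathbb Ef_V^2\le r(rd-1)/(d^2-1)\le r^2/d$. Hence
$$\mathbb P\big(f_V\ge r/\sqrt d+t\sqrt r\big)\le e^{-kdrt^2/48}.$$
Take $18t^2=\varepsilon$. The isometries admit a $t$-net in operator norm with at most $(3/t)^{2dr}$ elements, and $|f_V-f_{V'}|\le2\sqrt r\,\|V-V'\|$. For large $k$, outside an event of probability at most $\sum_{r\ge1}e^{-dr}$, all $r$ and $V$ therefore satisfy
$$f_V^2\le r\big(\sqrt{r/d}+3t\big)^2\le r(2r/d+\varepsilon).\qquad∎$$

## 6. (In-)compatibility under arbitrary couplings

We now combine the deterministic criteria with the estimates of Section 5.

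### 6.1. The compatible region

We prove Theorem 1.3(1) in a form which allows additional white noise. That theorem is the case $\theta_1=\dots=\theta_g=1$, after renumbering the POVMs and applying Proposition 5.2.

**Theorem 6.1.** *Fix $c_x>0$ and $\theta_x\in(0,1]$ for $x\in[g]$, where $g\ge2$. Let $\nu_x$ be the image of $\mu_{c_x}$ under $\lambda\mapsto1+\theta_x(\lambda-1)$. Assume that $\sum_x(1-F(\nu_x))<1$, and that $c_x<1$ or $\theta_x<1$ for each $x\ge2$.*

*Then there are $K,\varepsilon$, depending only on these data, with the following property. If $d/n_x\to c_x$ and $d$ is large enough, then $\mathcal N_{\theta_1}[A^1],\dots,\mathcal N_{\theta_g}[A^g]$ are compatible whenever each $A^x$ is $(K,\varepsilon)$-typical for $(d,k_x;n_x)$.*

*Proof.* We first make room for the noise in Theorem 3.1. For $x\ge2$ the support of $\nu_x$ is bounded away from zero. Choose $\kappa>1$ so close to $1$ that this property and the strict inequality on $F$ both survive when $\nu_2,\dots,\nu_g$ are pushed forward by $\lambda\mapsto1+\kappa(\lambda-1)$.

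Apply Proposition 4.1 to free variables with laws $\nu_1$ and these push-forwards, with $\beta>0$ such that $\kappa(1-\beta)>1$. This fixes $\zeta$ and the $\beta_x$. Choose $\eta\in(0,1)$ with $(1-\eta)\kappa(1-\beta)\ge1$, and put $K=2\deg\zeta+2$.

Let $q_x$ be the density of $\mathcal N_{\theta_x}[A^x]$. Define $a_1=b_1=q_1$ and
$$b_x=I+\kappa(q_x-I),\qquad a_x=(1-\beta_x)b_x+\beta_xI\qquad(x\ge2).$$
Let $Y=\zeta\zeta^*$, evaluated at the matrices $b_x^{1/2}$. For $x\ge2$, the density $q_x$ is a noisy version of $(1-\eta)a_x+\eta I$. It therefore suffices to check the hypotheses of Theorem 3.1 for the $a_x$.

Let $\tilde b_x$ be obtained from $b_x$ by replacing $k_xA^x_i$ with $U^x_i\Lambda^xU_i^{x*}$, where $\Lambda^x$ is the matrix $\Lambda$ for $(d,n_x)$. Below, implied constants depend only on the data fixed so far, and $o_d(1)$ refers to $d\to\infty$.

By (T1), there is a constant $M$ such that (H0) and $Y\le MI$ hold for all small $\varepsilon$ and large $d$. The $b_x$ and $\tilde b_x$ are then positive, and $\|b_x^{1/2}-\tilde b_x^{1/2}\|=O(\sqrt\varepsilon)$. After enlarging $M$, properties (T1) and (T3) give (H1) with error $O(\varepsilon)$. Testing against contractions, (T1), (T2) and (10) give (H2) with $v=\theta_1^2c_1$ and error $O(\varepsilon)+o_d(1)$.

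For (H3), fix $x$, the label $i_x$, and a contraction $T$. We must estimate
$$\mathsf E_x\operatorname{tr}\big(T\,p(b_1^{1/2},\dots,b_g^{1/2})\big),$$
where $p=\zeta\zeta^*$ if $x=1$, and $p=b_1^{1/2}\zeta\zeta^*b_1^{1/2}$ otherwise. Replacing each $b_y$ by $\tilde b_y$ costs $O(\sqrt\varepsilon)$.

Next, for one $y\ne x$ at a time, replace the average over $U^y_{i_y}$ by a Haar integral. With all other matrices frozen, each monomial is a bounded multiple of a function covered by (T2). Since (T2) is uniform in the frozen matrices, the total cost is $O(\varepsilon)$. No independence between the POVMs is used here.

By asymptotic freeness and Proposition 4.1, the resulting integral is $\operatorname{tr}T+o_d(1)$ if $x=1$, and
$$(1-\beta_x)\operatorname{tr}(T\tilde b_x)+\beta_x\operatorname{tr}T+o_d(1)$$
otherwise. The error is uniform in $T$ and $U^x_{i_x}$. Indeed, any sequence of such choices has a subsequence along which the bounded family $\{T,\tilde b_x^{1/2}\}$ converges in $*$-moments, and asymptotic freeness applies along it.

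Taking the supremum over $T$ proves (H3) with error $O(\sqrt\varepsilon)+o_d(1)$. Since $M$ does not depend on $\varepsilon$, all errors are below $\delta(g,M,\eta)$ once $\varepsilon$ is small and $d$ is large. ∎

### 6.2. The incompatible region

*Proof of Theorem 1.3(2).* Suppose first that $c_1,c_2\ge1$. By Section 5.1, for every $\varepsilon>0$, the number of eigenvalues below $\varepsilon$ tends to infinity for each effect of $A^1$ and $A^2$. The limiting law of $A^1_1$ has mean $1/k_1$, so the number of its eigenvalues above $1/(2k_1)$ also tends to infinity. For small $\varepsilon$, Proposition 2.1 and Lemma 2.2 give an incompatible coupling of these two POVMs. The remaining ones can be chosen independently.

Suppose next that $\sum_xF(\mu_{c_x})<g-1$. We show that the independent coupling is incompatible. Let $a_x$ be the density of $A^x$, let $\pi_x$ be its limiting spectral law, and put $F_x=F(\pi_x)$. By (T1) and Proposition 5.2, $F_x\to F(\mu_{c_x})$ as $k_x\to\infty$. For large $k_0$ we may thus choose $\varepsilon>0$ with
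$$\sum_x\big(F_x+\varepsilon\sqrt{F_x}\big)<g-1.$$
Put $h_x(\lambda)=(\sqrt\lambda+\varepsilon)/(\sqrt{F_x}+\varepsilon)$, so that $\int h_x\,d\pi_x=1$. By Lemma 4.2, strong asymptotic freeness and polynomial approximation, almost surely
$$\sum_xh_x(a_x)^{-1}\ge(g-1-o_d(1))I$$
for each of the finitely many values of the labels. A joint density $X$ would give
$$g-1-o_d(1)\le\mathsf E\operatorname{tr}\Big(X\sum_xh_x(a_x)^{-1}\Big)=\sum_x\mathsf E\operatorname{tr}\big(a_xh_x(a_x)^{-1}\big).$$
The right-hand side tends to $\sum_x\int\lambda h_x(\lambda)^{-1}d\pi_x\le\sum_x(F_x+\varepsilon\sqrt{F_x})$. This is a contradiction for large $d$. ∎

### 6.3. Identically distributed POVMs

*Proof of Theorem 1.2.* (1) Direct integration gives
$$F(\mu_1)=\Big(\frac1{2\pi}\int_0^4\sqrt{4-\lambda}\,d\lambda\Big)^2=\frac{64}{9\pi^2}>\frac23.\tag{14}$$
Decreasing $\varepsilon$ if necessary, we may assume $F(\mu_{1-\varepsilon})>2/3$. Put $d'=\max(d,\lfloor(1-\varepsilon)n\rfloor)$, so that $d'/n\to1-\varepsilon$. Apply Theorem 6.1 and Proposition 5.2 with $g=3$ and parameters $(d',k;n)$. For $k\ge k_0(\varepsilon)$, they give a compact set of overwhelming probability in which any three POVMs are compatible.

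Compression to the first $d$ coordinates preserves compatibility. It also sends the Haar law of parameters $(d',k;n)$ to that of parameters $(d,k;n)$. The image of this set is the required clique.

(2) If $s<1/k$, formula (13) shows that
$$\sqrt{\varphi_+}>(2k-1)\sqrt{\varphi_-}\iff s>\frac{k-1}{k^2+k-1}.$$
We can then satisfy (2) with $l=k$, taking $\alpha_+$ slightly below $\varphi_+$ and $\alpha_-=\beta$ slightly above $\varphi_-$. If $s\ge1/k$, choose the constants as in Section 6.2. In both cases the relevant eigenvalue counts tend to infinity.

Fix $m\ge2$ and take $m$ independent copies. Using Proposition 2.1, rotate each one against all its predecessors. Lemma 2.2 then gives a coupling which is pairwise incompatible with probability $1-o_d(1)$. On that event a clique $\mathcal G$ contains at most one of the $m$ POVMs. Hence $\mathbb P(A\in\mathcal G)\le1/m+o_d(1)$, uniformly in $\mathcal G$. Since $m$ is arbitrary, both claims follow.

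(3) We allow two different parameters $s,t$. By [HJN20, Proposition 6.2], the extreme eigenvalues of $2A_1-I$ tend to $\pm\Delta(s)$, where $\Delta(s)=2\sqrt{s(1-s)}$ for $s\le1/2$ and $\Delta(s)=1$ otherwise. Let $f_\pm$ be extreme eigenvectors of $B_1$, and rotate $A$ so that those of $A_1$ are $(f_+\pm f_-)/\sqrt2$.

The compressions to this plane converge to unbiased qubit POVMs with orthogonal Bloch vectors of lengths $\Delta(s)$ and $\Delta(t)$. These are incompatible exactly when $\Delta(s)^2+\Delta(t)^2>1$ [Bus86]. In that case Lemma 2.2 gives the coupling. For $s=t$ the condition is $s>(2-\sqrt2)/4$, which is the right-hand side of (1) at $k=2$. ∎

For $n=d$ the Haar law is the normalized Lebesgue measure [HJN20, Corollary 5.14]. At this value, an arbitrarily small amount of noise changes the answer.

**Corollary 6.2.** *Consider $k$-outcome POVMs on $\mathbb C^d$, with $k\ge2$ fixed and $d\to\infty$. Every clique has vanishing relative volume. However, for each $\theta\in(0,1)$ and $k\ge k_0(\theta)$, there is a set $\mathcal G$, whose complement has exponentially small relative volume, such that $A,\mathcal N_\theta[B],\mathcal N_\theta[C]$ are compatible for all $A,B,C\in\mathcal G$.*

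*Proof.* The first claim is Theorem 1.2(2) with $s=1/k$. By concavity of the square root, noise does not decrease $F$. The second claim thus follows from (14), Theorem 6.1 and Proposition 5.2. ∎

**Remark 6.3.** Since $4(1-F(\mu_1))>1$, Theorem 1.3(2) shows that "three" cannot be replaced by "four" in Theorem 1.2(1).

### 6.4. Comparison with the earlier criteria

For two dichotomic POVMs, the Jordan product condition of [HJN20, Corollary 7.9] is $s<1/2$ and $t<1/2-\sqrt{s(1-s)}$. This is the same as $\Delta(s)^2+\Delta(t)^2<1$. By the proof of Theorem 1.2(3), it is optimal for all $(s,t)$, up to its boundary, among conditions valid for every coupling.

For two identically distributed POVMs, the table gives the supremum of the ratios $c=\lim d/n$ for which compatibility is guaranteed under every coupling.

| Criterion | $k=2$ | $k\to\infty$ |
|---|---|---|
| Noise content [HJN20, Corollary 7.3] | $1-\sqrt3/2\approx0.134$ | $(3-2\sqrt2)/2\approx0.086$ |
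| Jordan product [HJN20, Corollary 7.8] | $1-1/\sqrt2\approx0.293$ | $3-2\sqrt2\approx0.172$ |
| Optimal value (Theorem 1.2) | $1-1/\sqrt2$ | $1$ |

Both earlier bounds require the limiting spectra of both POVMs to stay away from zero. Theorem 1.3 shows that, with many outcomes, this can be dropped for one POVM but not for two.

We have not determined the exact threshold at any fixed $k\ge3$, nor the behaviour on the surface $\sum_x(1-F(\mu_{c_x}))=1$. In particular, Theorem 1.2 leaves open whether the critical value of $s$ is $1/k-\Theta(1/k^2)$.
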